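# A square-root law for query learning of shared zero-suppressed binary decision diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

ZDDs are usually kept in a common table in which they share nodes. We study how many queries are needed to learn a new ZDD when such a table, called a library, is already known. The variable order is fixed and hypotheses must be ZDDs. If the library has $N$ nodes and the target needs $n$ further nodes, our deterministic polynomial-time algorithm asks $O(n^2+(n+1)\sqrt N\log N)$ membership and equivalence queries, however many library nodes the target uses. For $n\le\sqrt N$, this is optimal up to a factor polylogarithmic in $N$ among learners with polynomial-size hypotheses, even randomized and computationally unbounded ones. We prove analogous bounds for DFAs over a binary alphabet. When only the initial state of a DFA is unknown, they determine the trade-off between queries and hypothesis size up to polylogarithmic factors.

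**Keywords:** Shared decision diagrams; Query learning; Adaptive automata learning; Lower bounds

## 1. Introduction

A *zero-suppressed binary decision diagram (ZDD)* (Minato, 1993) represents a family of sets by a directed acyclic graph. Mizumoto et al. (2017) showed how to learn ZDDs from *membership queries (MQs)* and *equivalence queries (EQs)* in the model of Angluin (1987). Their bound, like those for deterministic finite automata (DFAs) (Rivest and Schapire, 1993) and binary decision diagrams (Nakamura, 2005), is quadratic in the size of the target. The advantage of their algorithm is that it does not pay for nodes that the reduction rules make unnecessary.

ZDD packages save nodes in another way as well. All diagrams are stored in one table and share their subgraphs (Minato et al., 1990), so a large family may need only a few nodes that are not already there. This paper asks what a learner must pay for the nodes that are already there. The learner knows a *library* of $N$ nodes. The target consists of $n$ new nodes and any number of unchanged library nodes, and the learner is not told which library nodes are used.

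Ignoring the library gives a bound quadratic in the size $n_*$ of the whole target, which can be $n+N$. Reuse of known models is the subject of *adaptive* automata learning (Groce et al., 2002; Ferreira et al., 2022). The closest work is that of Kruger et al. (2024), who match states of the target with states of reference machines. Their algorithm also exploits inexact matches. For a fixed alphabet, its guarantee is $O(n_*^2+n_*N^2+n_*\log\lambda)$ queries, where $\lambda$ is the length of the longest counterexample.

The difficulty appears already for $n=0$, which is a query version of the initial-state problem of Moore (1956). Ruling out library nodes one at a time takes up to $N$ queries. The halving algorithm (Littlestone, 1988) takes $O(\log N)$ queries, but its hypotheses are majority votes, whose ZDDs can be superpolynomially large. The general method for avoiding such hypotheses (Hegedűs, 1995; Hellerstein et al., 1996) pays for each halving step with a certificate, and the standard certificate for DFAs has quadratic size (Chase and Freitag, 2020). To our knowledge, no bound of the form $N^{1-\Omega(1)}$ was known for polynomial-size hypotheses.

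We show that the right dependence on $N$ is its square root.

- For a fixed variable order, we learn the target with $O(n^2+(n+1)\sqrt N\log N)$ queries (Theorem 5). The algorithm is deterministic and runs in polynomial time. Its hypotheses are ZDDs, which may be larger than the target. For the library consisting of the two terminals, it recovers the bound of Mizumoto et al. (2017) up to constant factors.
- Every learner with polynomial-size ZDD hypotheses needs $\Omega((n+1)\sqrt N/\log^{3/2}N)$ queries in the worst case (Theorem 9). No complexity assumption is used. Thus our algorithm is nearly optimal for $n\le\sqrt N$.
- For a binary $N$-state DFA with an unknown initial state and for $1\le k\le N$, hypotheses with $3N^k$ states allow $\sqrt{N/k}$ queries and no fewer, up to factors polylogarithmic in $N$ (Theorems 7 and 9).

The algorithm runs all remaining candidates at once and merges two prefixes as soon as their distributions over library nodes overlap by about $1/\sqrt N$. The resulting diagram is small. It may be a poor approximation of the majority vote, but every counterexample to it leads to a string that refutes many candidates.

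## 2. Preliminaries

The empty string is $\varepsilon$, and $|p|$ is the length of a string $p$. Logarithms are binary. We fix an ordered universe $X=\{x_1,\dots,x_m\}$ and write $X_{>i}=\{x_{i+1},\dots,x_m\}$. A subset of $X_{>i}$ is identified with its characteristic string in $\{0,1\}^{m-i}$. A family of sets is identified with its indicator function $2^X\to\{0,1\}$.

### 2.1. Shared zero-suppressed binary decision diagrams

A ZDD has two terminals $\bot$ and $\top$. Every other node $v$ has a label $x_i$ and children $v_0,v_1$, each of which is a terminal or has a label in $X_{>i}$. The nodes represent the families

$$[\![\bot]\!]=\emptyset,\qquad [\![\top]\!]=\{\emptyset\},\qquad [\![v]\!]=[\![v_0]\!]\cup\{\,Y\cup\{x_i\}\mid Y\in[\![v_1]\!]\,\}.$$

A ZDD represents the family of its root. It is *reduced* if no 1-child is $\bot$ and no two nodes have the same label and the same children. Each family has a unique reduced ZDD, which can be computed in polynomial time from any ZDD for it. In a reduced ZDD, distinct nodes represent distinct families, and the label of an internal node is the first element that occurs in its family (Minato, 1993).

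A *library* $L$ is a reduced ZDD with any number of roots. Its number of nodes, including both terminals, is $N\ge2$.

For a family $F$ and $p=b_1\dots b_i$, the *quotient* of $F$ by $p$ is

$$F_p=\{\,Y\subseteq X_{>i}\mid \{x_j\mid b_j=1\}\cup Y\in F\,\}.$$

Quotients are computed by walking in a ZDD. Let $t$ be a terminal or a node with a label in $X_{>i}$, and let $b$ be a value for $x_{i+1}$. If $t$ is labeled $x_{i+1}$, define $t\cdot b=t_b$. Otherwise define $t\cdot0=t$ and $t\cdot1=\bot$. We extend this to strings, with the starting position $i$ given by the context. Induction on the length of the string gives the following.

**Lemma 1** *For $yz\in\{0,1\}^{m-i}$, we have $yz\in[\![t]\!]$ if and only if $z\in[\![t\cdot y]\!]$. In particular, in any ZDD for $F$, every nonempty quotient of $F$ is represented by a node.*

### 2.2. Query learning with a library

The learner is given $L$. The target is a family $F$ with reduced ZDD $D_*$. An MQ on $Y\subseteq X$ returns $F(Y)$. An EQ on a ZDD $D$ returns Yes if $D$ represents $F$, and otherwise an arbitrary set on which they differ. Learning ends when the teacher says Yes.

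A node of $D_*$ is *new* if no node of $L$ represents its family. The number $n$ of new nodes is unknown to the learner. Note that $F_p(Y)$ costs at most one MQ, since it is $0$ unless $Y\subseteq X_{>|p|}$.

## 3. Data Structures for Learning with a Library

We keep a *consensus diagram* for each edge that may still point into the library, and an observation table (Angluin, 1987) for the new nodes. Fix an integer $k$ with $1\le k\le N$ and put

$$\theta=\sqrt{k/(8N)}<1/2.$$

The main case is $k=1$. Larger values give fewer queries and larger hypotheses.

### 3.1. Consensus Diagrams

The *overlap* of two probability distributions is $\mathrm{ov}(\mu,\mu')=\sum_q\min\{\mu(q),\mu'(q)\}$. It equals one minus their total variation distance, so every event $A$ satisfies

$$|\mu(A)-\mu'(A)|\le1-\mathrm{ov}(\mu,\mu').\tag{1}$$

Bounding the size of an automaton by packing distributions goes back to Rabin (1963). We need a sharper bound for distributions that are almost disjoint. The second half of the proof uses the counting argument of the Johnson bound (Johnson, 1962).

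**Lemma 2** *A collection of distributions on $N$ points whose pairwise overlaps are less than $\theta$ has at most $N^k+\sqrt{8N}\le3N^k$ members.*

**Proof** Let $\alpha=\theta/k$. Call $\mu$ *peaked* if $\sum_q\lfloor\mu(q)/\alpha\rfloor\ge k$. For a peaked $\mu$, choose a multiset of $k$ points in which each $q$ occurs at most $\mu(q)/\alpha$ times. Two distributions with the same multiset have overlap at least $k\alpha=\theta$. Hence at most $N^k$ members are peaked.

Let $\mu_1,\dots,\mu_K$ be the other members, and put $\nu_i(q)=\mu_i(q)-\alpha\lfloor\mu_i(q)/\alpha\rfloor$. Then $0\le\nu_i(q)<\alpha$ and $1/2\le\sum_q\nu_i(q)\le1$. Therefore $\langle\nu_i,\nu_i\rangle\le\alpha$. For $i\ne j$,

$$\langle\nu_i,\nu_j\rangle\le\alpha\sum_q\min\{\nu_i(q),\nu_j(q)\}\le\alpha\theta=\frac1{8N}.$$

By the Cauchy–Schwarz inequality,

$$\frac{K^2}{4N}\le\Big\|\sum_i\nu_i\Big\|_2^2\le K\alpha+\frac{K^2}{8N}.$$

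Thus $K\le8N\alpha=\sqrt{8N/k}\le\sqrt{8N}$. ■

Let $u\in\{0,1\}^i$. A *candidate* for $u$ is a node of $L$ that is a terminal or has a label in $X_{>i}$. Let $V$ be a nonempty set of candidates. Each string $y$ of length at most $m-i$ defines a distribution on the nodes of $L$ by

$$\mu_y(q)=|\{\,t\in V\mid t\cdot y=q\,\}|\,/\,|V|.$$

We construct sets $R_j\subseteq\{0,1\}^j$ for $j=0,\dots,m-i$, starting with $R_0=\{\varepsilon\}$. Given $R_j$, scan the strings $yb$ with $y\in R_j$ and $b\in\{0,1\}$ in lexicographic order.

- If some $y'$ already in $R_{j+1}$ has $\mathrm{ov}(\mu_{yb},\mu_{y'})\ge\theta$, make the first such $y'$ the $b$-child of $y$.
- Otherwise add $yb$ to $R_{j+1}$ and make it the $b$-child of $y$.

For $j<m-i$, label the members of $R_j$ with $x_{i+j+1}$. Replace each $y\in R_{m-i}$ by $\top$ if $\mu_y(\top)\ge1/2$, and by $\bot$ otherwise. The resulting ZDD $H$ is the *consensus diagram* of $V$. By Lemma 2 it has at most $3mN^k$ internal nodes. Its construction uses no queries.

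For $z\in\{0,1\}^{m-i}$, the number $\mu_z(\top)$ is the fraction of candidates in $V$ whose families contain $z$. We call $z$ *balanced* if $\theta/2\le\mu_z(\top)\le1-\theta/2$.

Let $y_j\in R_j$ be the string reached in the above construction by reading the first $j$ letters of $z$. The $j$th *hybrid* $z_j$ is obtained from $z$ by replacing these letters with $y_j$. These are the strings used in the counterexample analysis of Rivest and Schapire (1993). Here we can inspect all of them without queries.

**Lemma 3** *If no hybrid of $z$ is balanced, then more than a $1-\theta/2$ fraction of the candidates in $V$ agree with $H$ on $z$.*

**Proof** Every hybrid is either *low*, meaning $\mu_{z_j}(\top)<\theta/2$, or *high*, meaning $\mu_{z_j}(\top)>1-\theta/2$.

Consecutive hybrids have the form $z_j=y_jbw$ and $z_{j+1}=y_{j+1}w$, where $\mathrm{ov}(\mu_{y_jb},\mu_{y_{j+1}})\ge\theta$. Applying (1) to $A=\{q\mid w\in[\![q]\!]\}$ and using Lemma 1, we obtain

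$$|\mu_{z_j}(\top)-\mu_{z_{j+1}}(\top)|\le1-\theta.$$

A low hybrid and a high hybrid would differ by more than $1-\theta$. So all hybrids are low or all are high. The first hybrid is $z$. The last is $y_{m-i}$, whose majority value is $H(z)$. ■

### 3.2. Observation Table

The learner keeps a set $P$ of *access strings*, one for each new node found so far. The members of

$$U=\{\varepsilon\}\cup\{\,pb\mid p\in P,\ b\in\{0,1\}\,\}$$

are called *edges*. Here $pb$ is the $b$-edge of $p$, and the edge $\varepsilon$ points to the root.

The learner also keeps a set $S\subseteq2^X$ of *tests*. For each $u\in P\cup U$, it obtains $\mathrm{row}(u)=(F_u(Y))_{Y\in S}$ by MQs. One table serves strings of all lengths.

Each edge $u$ has a set $V_u$ of candidates and a set $W_u$ of subsets of $X_{>|u|}$ on which $F_u$ is known. The edge is *open* if $V_u\ne\emptyset$, and *exhausted* otherwise. The consensus diagram of an open edge $u$ is denoted by $H_u$.

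### 3.3. Invariant Properties

The following conditions hold whenever the learner asks an EQ.

**C1.** For each $p\in P$, (1) no node of $L$ represents $F_p$, and (2) some member of $S\cap F_p$ contains $x_{|p|+1}$.

**C2.** Distinct members of $P$ have distinct rows.

**C3.** For each $u\in U$, the set $V_u$ consists of the candidates for $u$ that agree with $F_u$ on $W_u$.

**C4.** Each exhausted edge $u$ has the same row as some member of $P$, denoted by $\mathrm{node}(u)$.

The hypothesis $D$ has a node labeled $x_{|p|+1}$ for each $p\in P$. An open edge $u$ points to the root of $H_u$, and an exhausted edge $u$ points to $\mathrm{node}(u)$. Unreachable nodes are dropped.

This graph respects the variable order. Indeed, let $p=\mathrm{node}(u)$. The test given by C1(2) belongs to $F_u$, because the rows are equal. Hence $x_{|p|+1}\in X_{>|u|}$, that is, $|p|\ge|u|$.

## 4. Algorithm

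Algorithm 1 shows the main loop. A running example follows in Section 5.

**Algorithm 1: Learning with a library**

```
initialize P, S, V_ε and W_ε;
while the EQ on D returns a counterexample Z do
    call Update-Hypothesis(Z);
    while some exhausted edge u has a row different from all rows of P do
        call AddNode(u);
    end
    rebuild D;
end
output the reduced ZDD of D;
```

### 4.1. Initial Hypothesis

Initially $P$, $S$ and $W_\varepsilon$ are empty, and $V_\varepsilon$ contains all nodes of $L$. The first hypothesis is $H_\varepsilon$.

### 4.2. Updating Hypothesis

Given a counterexample $Z$, we follow it through the edges $u_0=\varepsilon,u_1,\dots,u_h$. Write $Z_j=Z\cap X_{>|u_j|}$. We stop at $u_j$ if it is open. Otherwise let $p=\mathrm{node}(u_j)$. We also stop if $Z_j\not\subseteq X_{>|p|}$. If we do not stop, let $u_{j+1}=pb$, where $b=1$ exactly when $x_{|p|+1}\in Z$. The lengths of the edges increase, so $h\le|P|$.

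Put $a_j=F_{u_j}(Z_j)$. Then $a_0=F(Z)\ne D(Z)$, and the definitions give

$$a_{j+1}=F_{\mathrm{node}(u_j)}(Z_j)\quad(j<h),\qquad
D(Z)=\begin{cases}H_{u_h}(Z_h)&\text{if $u_h$ is open,}\\ F_{\mathrm{node}(u_h)}(Z_h)=0&\text{otherwise.}\end{cases}\tag{2}$$

The learner obtains $a_h$ by one MQ.

**(Case 1)** Suppose that $u_h$ is open and $a_h=a_0$. Then $H_{u_h}$ and $F_{u_h}$ differ on $Z_h$. We call Eliminate$(u_h,Z_h)$.

**(Case 2)** Otherwise we find an exhausted edge $u_j$ with

$$F_{u_j}(Z_j)\ne F_{\mathrm{node}(u_j)}(Z_j).$$

If $a_h\ne a_0$, binary search gives $j<h$ with $a_j\ne a_{j+1}$, which suffices by (2). If $a_h=a_0$, then $u_h$ is exhausted, and $j=h$ suffices by (2). We add $Z_j$ to $S$.

### 4.3. Eliminate

Eliminate$(u,z)$ receives an open edge $u$ and a string $z$ with $H_u(z)\ne F_u(z)$. It performs three steps.

1. Add $z$ to $W_u$.
2. If some hybrid of $z$ is balanced, take the first such hybrid $z'$, obtain $F_u(z')$ by an MQ, and add $z'$ to $W_u$.
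3. Remove from $V_u$ all candidates that disagree with $F_u$ on $W_u$.

### 4.4. AddNode

AddNode$(u)$ receives an exhausted edge $u$ whose row differs from all rows of $P$. The learner may not yet know the first element that occurs in $F_u$, so it uses the first element for which it has evidence.

1. Let $x_j$ be the first element that occurs in a member of $(S\cup W_u)\cap F_u$, and let $Y$ be such a member containing $x_j$.
2. Add $p=u0^{j-1-|u|}$ to $P$, and add $Y$ to $S$.
3. For $b=0,1$, let $W_{pb}=\emptyset$ and let $V_{pb}$ contain all candidates for $pb$.

Lemma 4 shows that $x_j$ exists and that $F_p$ is always the family of a new node.

## 5. Example Run

Let $m=3$ and $k=1$. Let the library consist of the terminals and three nodes with

$$[\![t_1]\!]=\{\{x_3\}\},\quad[\![t_2]\!]=\{\emptyset,\{x_3\}\},\quad[\![t_3]\!]=\{\{x_2\},\{x_3\},\{x_2,x_3\}\}.$$

We take the example target of Mizumoto et al. (2017), whose root is labeled $x_1$ and has 0-child $t_1$ and 1-child $t_3$. Only the root is new. Since $\theta<1/5$, two strings can be merged exactly when the supports of their distributions meet.

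The first hypothesis represents $\emptyset$. Suppose that the teacher returns $\{x_1,x_2\}$. No candidate contains this set, so the edge $\varepsilon$ becomes exhausted. AddNode creates the root, with open edges $0$ and $1$. The hypothesis is still $\emptyset$, and the same counterexample now leaves $V_1=\{t_3\}$. The next counterexample is $\{x_3\}$, which leaves $V_0=\{t_1,t_2,t_3\}$.

All three candidates contain $\{x_3\}$, but $H_0$ rejects it. This is because $01$ is merged with $00$, whose majority value is $\bot$. The teacher returns $\{x_3\}$ again, which refutes no candidate. However, its hybrid $00$ is balanced, and the MQ on $\emptyset$ removes $t_2$. Now $H_0$ represents $\{\{x_3\}\}$ and the teacher says Yes.

## 6. Correctness and Efficiency

### 6.1. Learning ZDDs

**Lemma 4** *AddNode is well defined, $|P|\le n$ throughout, and C1–C4 hold at every EQ.*

**Proof** The conditions hold initially. Adding a test preserves C1–C3, and so does Eliminate. Consider a call AddNode$(u)$ made while C1–C3 hold.

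If $W_u\cap F_u$ had no nonempty member, one of the two terminals would agree with $F_u$ on $W_u$. This contradicts C3, since $V_u=\emptyset$. Hence $x_j$ and $Y$ exist, and $j>|u|$.

For $p=u0^{j-1-|u|}$, we have

$$F_p=\{\,Y'\in F_u\mid Y'\subseteq X_{>j-1}\,\}.$$

By the choice of $j$, the families $F_p$ and $F_u$ agree on $S\cup W_u$. So $\mathrm{row}(p)=\mathrm{row}(u)$, and C2 is preserved. The test $Y$ gives C1(2).

Suppose that a library node $t$ represents $F_p$. Since $L$ is reduced, $t$ is labeled $x_j$, so it is a candidate for $u$. It agrees with $F_u$ on $W_u$, which again contradicts $V_u=\emptyset$. This proves C1(1). The two added edges satisfy C3 by construction.

By C1(1), C2 and Lemma 1, the families $F_p$ for $p\in P$ are represented by distinct new nodes of $D_*$. Thus $|P|\le n$. In particular, the inner loop of Algorithm 1 terminates, and C4 holds when it does. ■

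**Theorem 5** *Let $1\le k\le N$. For every library with $N$ nodes and every target with $n$ new nodes, Algorithm 1 outputs $D_*$ after*

$$O\big((n+1)\sqrt{N/k}\,\log N\big)\ \text{EQs}\quad\text{and}\quad O\big(n^2+(n+1)\sqrt{N/k}\,\log N\big)\ \text{MQs}.$$

*Its hypotheses are ZDDs with at most $n+2+3(2n+1)mN^k$ nodes. It is deterministic and runs in time polynomial in $n$, $m$ and $N^k$.*

**Proof** Each call Eliminate$(u,z)$ removes at least a $\theta/2$ fraction of $V_u$. If there is a balanced hybrid, this holds for either answer to the MQ. Otherwise Lemma 3 shows that $z$ itself refutes more than a $1-\theta/2$ fraction.

Let $r=\lfloor(2/\theta)\ln N\rfloor+1$. Since $N(1-\theta/2)^r<1$, each edge receives at most $r$ calls. There are at most $2n+1$ edges by Lemma 4. So Case 1 occurs at most $(2n+1)r$ times, and each occurrence costs at most two MQs.

In Case 2, the new test separates $u_j$ from $\mathrm{node}(u_j)$. By C2, the old tests already separate $u_j$ from the other members of $P$. Hence AddNode is called at least once. So Case 2 occurs at most $n$ times, and each occurrence uses $O(\log(n+1))$ MQs to find the test.

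There are therefore at most $(2n+1)r+n+1$ EQs. The last one is answered Yes, so the output is $D_*$.

Tests are added only in Case 2 and in AddNode, so $|S|\le2n$. Filling the table takes at most $2n(3n+1)$ MQs in total. As $r=O(\sqrt{N/k}\log N)$, the query bounds follow.

A hypothesis consists of at most $n$ nodes from $P$, the terminals, and at most $2n+1$ consensus diagrams. This gives the size bound. Each consensus diagram is built by comparing polynomially many distributions, whose entries are multiples of $1/|V_u|$. All other steps clearly take polynomial time. ■

The theorem applies repeatedly when a shared ZDD is built up by learning.

**Corollary 6** *Suppose that at most $N$ families are presented one after another, that their shared reduced ZDD has $N$ nodes, and that each family adds at most $\sqrt N$ nodes to those of its predecessors. Then all of them can be learned in polynomial time with $O(N^{3/2}\log N)$ queries in total.*

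**Proof** Apply Theorem 5 with $k=1$, using the families learned so far as the library. If the $i$th family adds $n_i$ nodes, then $\sum_i(n_i+1)\le2N$ and $\sum_in_i^2\le N^{3/2}$. ■

### 6.2. Learning DFAs

Now let the library be a DFA over $\{0,1\}$ with $N\ge2$ states and no designated initial state. Let the target be a regular language $F$, with quotients $F_u=\{z\mid uz\in F\}$. A state of its minimal DFA is *new* if no library state accepts the same language. Hypotheses are DFAs.

**Theorem 7** *Let $1\le k\le N$. A target with $n$ new states can be learned with*

$$O\big(n^2+n\log\lambda+(n+1)\sqrt{N/k}\,\log N\big)$$

*queries, where $\lambda\ge2$ bounds the lengths of the counterexamples. The hypotheses have at most $n+3(2n+1)N^k$ states. The learner is deterministic and runs in time polynomial in $n$, $\lambda$ and $N^k$.*

**Proof** Every library state is a candidate for every edge, and $t\cdot y$ is the usual transition function.

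We construct the consensus automaton with a single set $R$ in place of the sets $R_j$. Start with $R=\{\varepsilon\}$. Process each $yb$ with $y\in R$ as before, merging it with a member of $R$ if the overlap is at least $\theta$ and adding it to $R$ otherwise. By Lemma 2, this stops with $|R|\le3N^k$. A state $y$ is accepting if the accepting library states have $\mu_y$-probability at least $1/2$. The proof of Lemma 3 applies with these states in place of $\top$.

Tests are now strings, and C1(2) is dropped. AddNode$(u)$ adds $u$ itself to $P$ and initializes its two edges. Since $u$ is exhausted, C1(1) holds. A state $p\in P$ is accepting exactly when $p\in F$, which takes one MQ.

The walk of Section 4.2 reads one letter per step, and $Z_j$ is the unread suffix. It stops at an open edge or at the end of the counterexample. Equation (2) remains valid without the final "$=0$", which the case analysis does not use. Binary search takes $O(\log\lambda)$ MQs. The counting in Theorem 5 now gives the stated bounds. ■

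## 7. Lower Bounds

We construct a library in which every string is classified almost unanimously, but the majority vote has no small representation. The adversary is in the style of approximate fingerprints (Angluin, 1990). The library implements the hashing protocol for equality (see Kushilevitz and Nisan, 1997). To keep the DFA small, we take the hash functions from a random quasi-cyclic code, a classical source of good codes (Chen et al., 1969).

Let $\rho$ be a prime, and let $\ell,d$ be positive integers. Given vectors $a_1,\dots,a_{\rho d}\in\mathbb Z_\rho^\ell$, a *key* is a pair $c=(\beta,i)$ with $1\le\beta\le\rho d$ and $i\in\mathbb Z_\ell$. It defines the hash function

$$h_c(z)=\sum_{j\in\mathbb Z_\ell}a_{\beta,i+j}\,z_j\in\mathbb Z_\rho\qquad(z\in\mathbb Z_\rho^\ell).$$

**Lemma 8** *If $2^d\ge\rho\ell$, the vectors can be chosen so that for every $z\ne0$, less than a $6/\rho$ fraction of the keys satisfy $h_c(z)=0$.*

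**Proof** Choose the vectors independently and uniformly. Let $\sigma$ be the cyclic shift for which $h_{(\beta,i)}(z)=\langle a_\beta,\sigma^iz\rangle$.

Suppose that the shifts of $z\ne0$ span a space of dimension $g$. Then $z,\sigma z,\dots,\sigma^{g-1}z$ form a basis of that space. Since $\sigma$ is invertible, any $g$ consecutive shifts are linearly independent. Moreover, $z$ is determined by $g$ consecutive entries and the $g$ coefficients expressing $\sigma^gz$ in this basis. Hence at most $\rho^{2g}$ vectors $z$ give dimension $g$.

Fix such a $z$ and a window of $g$ cyclically consecutive values of $i$. The $\rho dg$ hash values with $i$ in this window are independent and uniform. The probability that at least $6dg$ of them vanish is at most

$$\binom{\rho dg}{6dg}\rho^{-6dg}\le(e/6)^{6dg}<2^{-6dg}\le(\rho\ell)^{-6g}.$$

Since $\sum_{g\ge1}\ell\rho^{2g}(\rho\ell)^{-6g}<1$, some choice of vectors avoids this event for all $z$ and all windows. Each key lies in exactly $g$ of the $\ell$ windows. So fewer than $6d\ell$ of the $\rho d\ell$ keys give the value zero. ■

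**Theorem 9** *There is a constant $\gamma>0$ such that the following holds for all $n\ge0$ and $N,s\ge2$. Consider randomized, computationally unbounded learners whose hypotheses have at most $s$ nodes or states.*

1. *There is a ZDD library with at most $N$ nodes, over $n+O(\log s)$ elements, for which every such learner needs, on some target with at most $n$ new nodes and against some teacher, an expected number of queries of at least*
$$(n+1)\Big(\frac{\gamma\sqrt N}{\log s\,\sqrt{\log N}}-1\Big).$$
2. *For DFAs over $\{0,1\}$, the corresponding statement holds with the bound*
$$(n+1)\Big(\gamma\sqrt{\frac N{\log s\,\log N}}-1\Big).$$

**Proof** Put $\ell=\lfloor\log s\rfloor+1$ and $d=\lceil\log N\rceil$. Let

$$M=\sqrt{N/(3\ell^2d)}\ \text{ for ZDDs},\qquad M=\sqrt{N/(\ell d)}\ \text{ for DFAs}.$$

It suffices to prove the bound $(n+1)(M/24-1)$, so assume $M\ge24$. By Bertrand's postulate, there is a prime $\rho$ with $M/2\le\rho\le M$. Then $\rho\ell\le N\le2^d$. Fix hash functions as in Lemma 8.

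In both settings we assign a vector $z(w)$ to each input $w$ and define

$$G_c=\{w\mid h_c(z(w))=0\},\qquad G=\{w\mid z(w)=0\}.$$

For each $w$, less than a $6/\rho$ fraction of the keys have $G_c(w)\ne G(w)$.

**(ZDDs)** The universe has $n+2\ell$ elements, and the library uses the last $2\ell$. For $w=yy'$ with $y,y'\in\{0,1\}^\ell$, let $z(w)=y-y'$. A ZDD for $G_c$ only needs to remember a partial sum, so it has at most $2\ell\rho$ internal nodes. The shared reduced ZDD of all the $G_c$ has at most $2+2\rho^2\ell^2d\le N$ nodes. This is the library.

Let $e_j=0^{j-1}10^{n-j}$ for $1\le j\le n$, and let $e_{n+1}=0^n$. No hypothesis has $G$ as its quotient by $e_j$. Otherwise the prefixes $e_jy$ would have $2^\ell>s$ distinct nonempty quotients, contrary to Lemma 1.

**(DFAs)** Number the positions of $w\in\{0,1\}^*$ from zero. Let $z(w)_j$ be the number, modulo $\rho$, of ones at positions congruent to $j$ modulo $\ell$. The library has states $(\beta,i,v)$ with $v\in\mathbb Z_\rho$, and transitions

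$$(\beta,i,v)\cdot b=(\beta,\ i+1,\ v+b\,a_{\beta,i}).$$

A state is accepting if $v=0$. There are $\rho^2\ell d\le N$ states, and $(\beta,i,0)$ accepts $G_{(\beta,i)}$.

Let $e_j=0^{j-1}1$ for $1\le j\le n$, and let $e_{n+1}=0^n$. For distinct $y,y'\in\{0,1\}^\ell$, we have $yy^{\rho-1}\in G$ and $y'y^{\rho-1}\notin G$. Thus $G$ has more than $s$ distinct quotients, and again no hypothesis has $G$ as its quotient by $e_j$.

**(The teacher)** Choose keys $c_1,\dots,c_{n+1}$ independently and uniformly. The target is

$$F=\bigcup_{j=1}^{n+1}e_jG_{c_j}.$$

In both settings it is represented by a chain of $n$ nodes pointing into the library, so it has at most $n$ new nodes.

A *probe* is a pair $(j,w)$. It is a *hit* if $G_{c_j}(w)\ne G(w)$, and a *miss* otherwise. The index $j$ is *exposed* after its first hit. The teacher behaves as follows.

- An MQ on $e_jw$ with $j$ unexposed is answered by making the probe $(j,w)$. The answer to any other MQ depends only on exposed keys.
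- On an EQ $D$, the teacher goes through the unexposed indices $j$ in increasing order. For each, it probes the first $w$ in length-lexicographic order with $D(e_jw)\ne G(w)$. At the first miss, it returns $e_jw$, which is a valid counterexample. If there is no miss, all indices are exposed, and it gives any correct answer.

Each query produces at most one miss. The teacher says Yes only after all indices are exposed. Let $T_j$ be the number of misses on $j$ before it is exposed, with $T_j=\infty$ if this never happens. The number of queries is at least $\sum_jT_j$.

Fix the learner's random bits and all keys other than $c_j$. Until $j$ is exposed, every probe on $j$ returns the value of $G$. Hence the sequence of strings probed on $j$, up to the first hit, is a prefix of a sequence that does not depend on $c_j$. By the union bound,

$$\Pr[T_j\ge i]\ge1-6i/\rho.$$

It follows that

$$\mathbb E[T_j]\ge\sum_{i\ge1}\max\{0,\,1-6i/\rho\}\ge\frac\rho{12}-1\ge\frac M{24}-1.$$

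Summing over $j$ and fixing a worst choice of keys proves the theorem. ■

Suppose that $n\le\sqrt N$ and that the hypothesis size is bounded by a fixed polynomial in $n$, $m$ and $N$. We may then take $s=N^{O(1)}$ in part 1. This gives $\Omega((n+1)\sqrt N/\log^{3/2}N)$ queries, within a factor $O(\log^{5/2}N)$ of Theorem 5 with $k=1$. The same lower bound holds whenever $n$ is polynomially bounded in $N$. The simplified lower bound in the introduction needs this restriction on $n$; for larger $n$, we prove only the form in Theorem 9.

For DFAs with $n=0$, take $s=3N^k$ in part 2. The resulting bound agrees with Theorem 7 up to a factor $O(\log^2N)$, for every $1\le k\le N$.

## 8. Concluding Remarks

We have shown that finding where an edge enters a known library of $N$ nodes costs about $\sqrt N$ queries when hypotheses are polynomial-size ZDDs or DFAs. The size of the subgraph behind that edge causes no further cost.

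Lemma 2 also explains the exponent in terms of probabilistic automata. Suppose that an $N$-state probabilistic automaton recognizes a language with error less than $1/\sqrt{32N}$ on every word. Prefixes with different quotients then induce distributions of overlap less than $1/\sqrt{8N}$. Hence the language has a DFA with at most $N+\sqrt{8N}$ states. The DFA library of Section 7, started at a random key, shows that increasing this error by a polylogarithmic factor permits a superpolynomial gap. The same inverse-square dependence on the error appears in the bound of Alon (2009) on the approximate rank of the identity matrix.

Several questions remain. We have not determined the exact logarithmic factors, and our lower bound does not address the term $n^2$, which dominates when $n$ is much larger than $\sqrt N$. For ZDD hypotheses of more than quasi-polynomial size, there is a gap between Theorems 5 and 9 that does not occur for DFAs.
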